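# Beyond Two Layers: The Range of Linear Label Influence at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The label derivative of a trained predictor describes retraining only over a limited range of perturbations. We determine this range at first feature emergence for smooth networks of any depth $D\ge2$ and any fixed widths, with or without trained biases, under gradient flow and fixed-step gradient descent. At initialization scale $\epsilon$, put $\Lambda=\log(1/\epsilon)$ for $D=2$ and $\Lambda=\epsilon^{-(D-2)}$ for $D\ge3$. For generic initialization directions, the label Jacobian is a rank-one term of order $\Lambda$ plus a convergent remainder. Under Gaussian label noise of size $\sigma$, the relative linearization error vanishes exactly when $\sigma\Lambda\to0$, and we compute its leading constant. For gradient descent, this boundary holds with any bounded activation at every phase of nonzero velocity, with no stability assumption. For $\tanh$, the excluded phases are isolated. The boundary was previously known for bias-free two-layer networks, where gradient descent required post-emergence stability. We also show that from depth three onward the leading ranking of training labels depends on the initialization seed.

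## 1 Introduction

Linear influence predicts the effect of changing the training data from a single derivative (Koh & Liang, 2017). Near a learning transition, that prediction can fail because a small change in the data moves the transition in time.

Anonymous (2027), cited below as BKD, made this precise for bias-free two-layer networks. Their Theorem 1 finds a rank-one timing response of order $L=\log(1/\epsilon)$ and the noise boundary $\sigma L\to0$. Its proof rests on an unstable eigenvalue at the origin. With three or more layers there is no such eigenvalue. The weights wait for a polynomially long time, and their direction evolves nonlinearly during the wait.

We prove the response law at every depth:

$$\partial_yF_\epsilon=\Lambda\,v_\epsilon q_\epsilon^\top+K+o(1),\qquad 
\Lambda=\begin{cases}\log(1/\epsilon),&D=2,\\ \epsilon^{-(D-2)},&D\ge3,\end{cases}\tag{1}$$

where $v_\epsilon$ and $q_\epsilon$ converge. The valid range of linear influence is therefore polynomially small at depth three, and each further layer shrinks it by another factor of $\epsilon$.

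The result also strengthens BKD's theorem at depth two. It covers trained biases, which they studied only experimentally. For bounded activations, it removes their stability hypothesis for gradient descent (GD). For analytic activations, it shows that their nonzero-velocity hypothesis can fail only at isolated phases. Finally, it gives the leading constant of the subcritical error.

## 2 The network and the counterfactual

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$. We consider scalar-output networks of fixed widths,

$$f_\theta(x)=W_D\,\phi\big(W_{D-1}\cdots\phi(W_1x+b_1)\cdots+b_{D-1}\big)+b_D,\qquad\theta_\epsilon(0)=\epsilon\xi.$$

Either all biases are absent or all are trained. We assume $\phi(0)=0$ and $s=\phi'(0)>0$. We take $\phi\in C^4$ when $D=2$, as BKD do, and $\phi\in C^\infty$ when $D\ge3$.

Write $F(\theta)=(f_\theta(x_i))_{i\le n}$ and $\mathcal L(\theta;y)=\|F(\theta)-y\|^2/(2n)$. Training is by gradient flow or by GD with a fixed step $h$. Any $h>0$ is allowed without biases. With biases we take $0<h<2$, the range in which the output bias converges when trained alone. Time $t$ counts updates under GD, and we set $h=1$ in formulas for the flow.

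Let $F_\epsilon(t;y)=F(\theta_\epsilon(t;y))$. We use BKD's counterfactual, in which a checkpoint $t_\epsilon$ is chosen for the nominal labels $y_0$ and then frozen. For $Z\sim N(0,I_n)$, set

$$A_\epsilon=\partial_yF_\epsilon(t_\epsilon;y_0),\qquad
\Delta_\epsilon=F_\epsilon(t_\epsilon;y_0+\sigma Z)-F_\epsilon(t_\epsilon;y_0),\qquad
\mathcal E_\epsilon=\frac{\|\Delta_\epsilon-\sigma A_\epsilon Z\|_{L^2}}{\|\Delta_\epsilon\|_{L^2}}.$$

## 3 An emergence clock at every depth

Let $\bar y$ be the mean label when biases are trained, and put $\bar y=0$ otherwise. Let $w$ collect all parameters except the output bias. Define

$$y^c=y-\bar y\mathbf 1,\qquad g(y)=X^\top y^c/n,\qquad\lambda(y)=s^{D-1}\|g(y)\|,\qquad P_y(w)=s^{D-1}W_D\cdots W_1\,g(y).$$

We assume $g(y_0)\ne0$ and write $\hat g=g/\|g\|$.

In the run $\bar\theta(t;y)$ started at zero, only the output bias moves. It equals $(1-\rho^t)\bar y$, where $\rho=e^{-1}$ for the flow and $\rho=1-h$ for GD. Let $\Xi(t;y)=\partial_\epsilon\theta_\epsilon(t;y)|_{\epsilon=0}$ be the linearization about this run.

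**Depth two.** Put $\nu=\lambda$ for the flow and $\nu=\log(1+h\lambda)$ for GD. Define

$$\xi_*(y)=\lim_{t\to\infty}e^{-\nu(y)t}\,\Xi(t;y),\qquad T(y)=1/\nu(y).$$

We call $\xi$ *nondegenerate* if $\xi_*(y_0)\ne0$. Without biases this is BKD's condition. With biases, $\nu$ is the centered rate that they proposed for their experiments.

**Depth at least three.** Let $\xi_*(y)=\lim_{t\to\infty}\Xi(t;y)$. Without biases, $\xi_*=\xi$. With biases, $\xi_*$ is obtained from $\xi$ by deleting $b_D$ and multiplying $W_D^\top\pm b_{D-1}$ by $e^{\pm s\bar y}$ for the flow, or by $\prod_{k\ge0}(1\pm hs\bar y\rho^k)$ for GD. Let $T(y)$ be the blow-up time of

$$\dot\zeta=h\nabla P_y(\zeta),\qquad\zeta(0)=\xi_*(y).\tag{2}$$

We call $\xi$ *nondegenerate* if $T(y_0)<\infty$.

**Theorem 1 (First-emergence response at every depth).** *Let $D\ge2$ and let $\xi$ be nondegenerate. Then $T$ is smooth near $y_0$, and $q=-\nabla T(y_0)$ is nonzero. There are times $T_\epsilon(y_0)=\Lambda\{T(y_0)+o(1)\}$, a $C^2$ profile $\Phi$, and a continuous matrix function $K$ with the following properties. Take any sequence $\epsilon\to0$ and checkpoints with $\tau_\epsilon:=t_\epsilon-T_\epsilon(y_0)\to\tau\in\mathbb R$.*

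*(a) On compact sets of $z$,*

$$F_\epsilon(t_\epsilon;y_0+z/\Lambda)\longrightarrow\Phi(\tau+q^\top z)\quad\text{in }C^2.$$

*(b) There are vectors $v_\epsilon\to\Phi'(\tau)$ and $q_\epsilon\to q$ such that*

$$A_\epsilon=\Lambda v_\epsilon q_\epsilon^\top+K(\tau)+o(1).$$

*Under the flow one may take $v_\epsilon=\partial_tF_\epsilon(t_\epsilon;y_0)$. At depth two one may take $v_\epsilon=\Phi'(\tau_\epsilon)$ and $q_\epsilon=q$.*

*(c) Under the flow, $\Phi'$ never vanishes. Under GD, it is nonzero at all sufficiently early phases, and its zeros are isolated if $\phi$ is real analytic.*

*(d) Suppose that training is by the flow, or by GD with bounded $\phi$, and that $\Phi'(\tau)\neq0$. Let $\sigma\to0$ and $\kappa=\sigma\Lambda$. Then $\mathcal E_\epsilon\to0$ if and only if $\kappa\to0$. More precisely:*

- *If $\kappa\to0$, then*
$$\mathcal E_\epsilon=\frac{\sqrt3}{2}\,\frac{\|\Phi''(\tau)\|}{\|\Phi'(\tau)\|}\,\|q\|\,\kappa+o(\kappa).\tag{3}$$
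- *If $\kappa\to c\in(0,\infty)$, then $F_\epsilon(t_\epsilon;y_0+\sigma Z)\to\Phi(\tau+cq^\top Z)$ in $L^2$, and $\mathcal E_\epsilon$ has a positive limit.*
- *If $\kappa\to\infty$, then $\liminf\mathcal E_\epsilon\ge1/\sqrt2$. Under the flow, $\mathcal E_\epsilon\to\infty$.*

Integer checkpoints with bounded but oscillating phase are covered by passing to subsequences.

**Proposition 2 (Nondegeneracy is generic).** *Lebesgue-almost every $\xi$ is nondegenerate for the flow. The same holds for GD at all but countably many $h$. If $\bar y_0=0$, and in particular without biases, no admissible step is excluded and the condition involves only the weights in $\xi$.*

**Proof mechanism.** For $D\ge3$, the direction of a solution of (2) that blows up approaches a manifold of rank-one chains. This manifold attracts in all normal directions. With $\log\|w\|$ as the independent variable, every label derivative of the direction stays bounded, so all of the large sensitivity lies in the elapsed time. GD and the output bias are then absorbed into a modified vector field, up to an error that vanishes to infinite order at the origin. Training amplifies this error only polynomially. Appendix A carries out these steps, and Appendices B and C prove (c) and (d).

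**Scope of the GD statement.** The proof of (d) uses boundedness of $\phi$ only through the estimate

$$\|F_\epsilon(t_\epsilon;y_0+\delta y)\|\le Ce^{C\Lambda\|\delta y\|}\qquad\text{for all }\delta y.\tag{4}$$

Part (d) therefore holds whenever (4) does. BKD's stability and envelope hypotheses imply (4), so their GD statement is included. The estimate permits exponential instability after emergence, because a perturbed run has spent only $O(1+\Lambda\|\delta y\|)$ steps there.

**An explicit instance.** Take $D\ge3$, unit widths, no biases, $\phi(x)=x$, the single example $x_1=y_0=1$, and $\xi=\mathbf 1$. Then $T(y)=1/((D-2)hy)$ and $q=1/((D-2)h)$.

This example also shows that GD needs some growth condition. All weights share one value, updated by $w\mapsto w+hw^{D-1}(y-w^D)$. For $y\in[\epsilon^{-2D},2\epsilon^{-2D}]$ and small $\epsilon$, the first step gives $w\ge\frac h2\epsilon^{-D-1}$. Every later step at least squares $|w|$, so $|F_\epsilon(t_\epsilon;y)|\ge\exp(2^{t_\epsilon-1})$ with $t_\epsilon\asymp\Lambda$. If $\sigma$ is any positive power of $\epsilon$, these labels have probability at least $\exp(-\epsilon^{-C})$. Thus $\|\Delta_\epsilon\|_{L^2}$ outgrows every power of $\Lambda$, and $\mathcal E_\epsilon\to1$.

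## 4 What depth changes

**Geometry.** When $\Phi'(\tau)\ne0$, part (b) shows that $A_\epsilon$ has one singular value of order $\Lambda$ and that the others are bounded. For $D\ge3$ its stable rank is $1+O(\epsilon^{2(D-2)})$.

**Curvature approximations lose a polynomial factor.** Let $J_t=\partial_\theta F(\theta_\epsilon(t;y_0))$. BKD observe that a parameter sensitivity propagated with positive-semidefinite curvature, such as Gauss–Newton, has norm at most $n^{-1}\int_0^{t_\epsilon}\|J_t\|\,dt$. For bias-free flow with $D\ge3$, estimate (15) below gives

$$\|J_t\|\le C(1+|T_\epsilon-t|)^{-(D-1)/(D-2)}.$$

The integral is bounded. Such approximations therefore remain $O(1)$, while the exact response has order $\epsilon^{-(D-2)}$.

**Attribution depends on the seed.** In a bias-free two-layer network, $q$ is proportional to $X\hat g$ for every nondegenerate initialization. This is special to depth two.

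**Corollary 3 (Law of the leading label direction).** *Let $D\ge3$, without biases. Suppose the layers $\xi_1,\dots,\xi_D$ are independent, each with i.i.d. centered Gaussian entries of positive variance. Then, with $T$ and $g$ evaluated at $y_0$,*

$$q=\frac{T}{n\|g\|}\,X(\hat g+\chi Z_\perp),\qquad Z_\perp\sim N(0,I_d-\hat g\hat g^\top),$$

*where $Z_\perp$ is independent of $(T,\chi)$ and $\chi>0$ almost surely. If $\hat g,x_i,x_j$ are linearly independent, then both $|q_i|>|q_j|$ and $|q_i|<|q_j|$ have positive probability.*

Appendix D proves Proposition 2 and Corollary 3.

## 5 Relation to earlier work and scope

The closest result is Theorem 1 of BKD. We take from it the counterfactual, the idea of differentiating each run on its own clock, the split into timing and content, and the three noise regimes. Lee et al. (2026) had earlier linked peaks of influence to learning transitions.

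The order of the unperturbed waiting time is known. See Saxe et al. (2014) and Jacot et al. (2021) for linear networks. Rawal & DeWeese (2026) prove it for smooth nonlinear networks under gradient flow with positive initial overlap. Kumar & Haupt (2025) obtain a limiting escape path for homogeneous networks whose direction approaches a nondegenerate maximizer. Here the networks need not be homogeneous and the maximizers need not be isolated. Moreover, (1) requires convergence of label derivatives, which does not follow from convergence of paths. Early fitting of a constant predictor is studied by Rubruck et al. (2024).

Several tools are borrowed. The conservation laws in Lemma 5 are due to Arora et al. (2018) and Du et al. (2018), and their use for rank-one alignment follows Ji & Telgarsky (2019). Laurent & von Brecht (2018) used harmonicity of multilinear networks to study local minima. Lemma 6 is an asymptotic-phase estimate in the spirit of Fenichel (1977). The modified vector field comes from backward error analysis (Hairer et al., 2006). Correcting approximate orbits at a parabolic fixed point is also a known strategy (Baldomá et al., 2007). We prove the versions that we need.

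## 6 Discussion

At every depth, linear influence at first emergence is accurate precisely when the label noise is small compared with the reciprocal of the waiting time. Depth changes both that time and the label direction that controls it.

These results are asymptotic, with data, widths, and depth fixed. They do not cover later transitions, vector outputs, nonsmooth activations, stochastic gradients, or data with $g(y_0)=0$.

## A Proof of the entrance law

Throughout, $U$ is a sufficiently small closed ball about $y_0$. Constants are uniform in $y\in U$ and in small $\epsilon$. The map $G=G_y$ advances training by one unit of time. It is globally defined for the flow because loss descent gives $\int\|\dot\theta\|^2dt\le\mathcal L(\theta(0);y)$.

A quantity is *negligible* if it is $O(\Lambda^{-N})$ for every $N$. A smooth function is *flat* if all its derivatives vanish at $w=0$. We use two standard facts.

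- **Interpolation.** On a ball or a product of balls, $\|f\|_{C^i}\le C\|f\|_{C^0}^{1-i/j}\|f\|_{C^j}^{i/j}$ for $i<j$.
- **Borel's lemma.** Every formal power series in $w$ with coefficients smooth in $y\in U$ is the Taylor series at $w=0$ of a smooth function of $(w,y)$.

**Proposition 4 (Own-clock representation).** *There are $C^2$ functions $T_\epsilon$ on $U$ and $\Psi_\epsilon,\Psi$ on $\mathbb R\times U$ with the following properties.*

1. *$T_\epsilon/\Lambda\to T$ in $C^2(U)$, and $\Psi_\epsilon\to\Psi$ locally in $C^2$.*
2. *When $t-T_\epsilon(y)$ is bounded, $\theta_\epsilon(t;y)-\Psi_\epsilon(t-T_\epsilon(y),y)$ is negligible. So are its first two label derivatives and, under the flow, its time derivative.*
3. *$\theta_\epsilon(t;y)$ is uniformly bounded for $t\le T_\epsilon(y)$.*
4. *$\Psi(\tau+1,y)=G(\Psi(\tau,y))$, and under the flow $\Psi(\cdot,y)$ is an orbit. As $\tau\to-\infty$, $\Psi\to\bar\theta(\infty;y)$ and eventually $\partial_\tau\langle y^c,F(\Psi)\rangle>0$.*

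*At depth two, $T_\epsilon=LT$ and $\Psi_\epsilon=\Psi$.*

It suffices to prove the estimates for phases below some fixed negative number. A bounded number of applications of $G$ extends them to any later compact window.

### A.1 Local structure of the loss

By the mean value theorem,

$$f_\theta(x)-f_\theta(x')=W_DS_{D-1}W_{D-1}\cdots S_1W_1(x-x'),$$

with diagonal matrices $S_\ell=sI+O(\|w\|)$. Take $x'=0$ without biases, and average over training inputs $x'$ with biases. This gives

$$\langle y^c,F\rangle/n=P_y(w)+O(\|w\|^{D+1}),\qquad
\mathcal L=\tfrac12\mu^2-P_y(w)+R(w,y)+\tfrac1{2n}\|y^c\|^2,\tag{5}$$

where $R=O(\|w\|^{D+1})$. Here $\mu=b_D+m(w)-\bar y$ is the mean residual, and $m(w)=O(\|w\|^2)$ is the mean output with $b_D$ removed. Without biases, $\mu$ and $m$ are omitted here and below.

The loss depends on $(b_D,y)$ only through $y-b_D\mathbf 1$, and its gradient is affine in that vector. Hence $\vartheta=\theta-\bar\theta$ is driven by the field

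$$H_y\vartheta+R_0(\vartheta,y)+\rho^t\bar y\,\nabla m(\vartheta).\tag{6}$$

This field is $\dot\vartheta$ under the flow, and it is the increment divided by $h$ under GD. The matrix $H_y$ equals $\nabla^2P_y(0)$ on $w$ and $-1$ on $b_D$. The remainder $R_0=O(\|\vartheta\|^2)$ is affine in $y$. Both $R_0$ and $\nabla m$ are at least $C^3$.

For $D\ge3$ we have $\nabla^2P_y(0)=0$ and $m=sW_Db_{D-1}+O(\|w\|^3)$. Linearizing (6) then gives the formula for $\xi_*$ in Section 3.

### A.2 Depth two

We write the proof for GD. For the flow, replace sums by integrals and $Q_j$ below by $e^{j(H_y-\nu I)}$.

The matrix $H_y$ acts as $\lambda,0,-\lambda,-1$ on orthogonal subspaces that depend smoothly on $y$. Let $\Pi$ project onto the first. For some $\alpha>0$, which we may decrease,

$$Q_j:=e^{-j\nu}(I+hH_y)^j=\Pi+O(e^{-\alpha j})\quad\text{in }C^3(U).$$

Fix a horizon $t$ and start from $\vartheta(0)=ae^{-\nu t}\xi$. Put $\delta_j=e^{-(t-j)\nu}$ and $\zeta_j=\vartheta(j)/\delta_j$. Variation of constants gives

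$$\zeta_j=aQ_j\xi+he^{-\nu}\sum_{i<j}Q_{j-1-i}\,\mathcal N_i(\zeta_i,y),\qquad
\mathcal N_i(\zeta,y)=\frac{R_0(\delta_i\zeta,y)+\rho^i\bar y\nabla m(\delta_i\zeta)}{\delta_i}.\tag{7}$$

For the flow, the prefactor $he^{-\nu}$ is absent.

On $\|\zeta\|\le1$, the first part of $\mathcal N_i$ has $C^3$ norm $O((1+t-i)^3\delta_i)$ in $(\zeta,y)$. The second has $C^3$ norm $O(|\rho|^i)$. Thus

$$\mathcal N_i(0,y)=0,\qquad\|\mathcal N_i\|_{C^3}\le C\big(e^{-\alpha i}+e^{-\alpha(t-i)}\big).$$

These bounds are summable uniformly in $t$. Apply Gronwall's inequality to (7), and then successively to its derivatives. For $|a|\le a_*$ with $a_*$ small, we obtain $\|\zeta_j\|\le C|a|\le1$. We also obtain a uniform $C^3$ bound for the endpoint $\Theta_t(a,y):=\zeta_t$.

The linear part of (7) shows that $e^{-j\nu}\Xi(j;y)$ converges exponentially to a vector $\xi_*$ in the range of $\Pi$. Now take any horizon $t'\ge t$ and stop at $j=t'-\lfloor t/2\rfloor$. Up to this index the nonlinear terms sum to $O(e^{-\alpha t/2})$. Hence $\zeta_j-a\xi_*$ is exponentially small in $t$.

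The last $\lfloor t/2\rfloor$ steps depend on $t'$ only through the terms containing $\rho^i$, which also sum to $O(e^{-\alpha t/2})$. By Gronwall's inequality, $\Theta_{t'}-\Theta_t$ is exponentially small in $t$. Interpolation then gives $\Theta_t\to\Theta$ exponentially in $C^2$. By (7), $\Theta(a,y)=a\xi_*(y)+O(a^2)$.

Set $T_\epsilon=L/\nu$ and, at early phases, $\Psi(\tau,y)=\bar\theta(\infty;y)+\Theta(e^{\nu\tau},y)$. We have the exact identity

$$\theta_\epsilon(t;y)=\bar\theta(t;y)+\Theta_t\big(e^{\nu(t-T_\epsilon)},y\big).$$

At bounded phase $t\asymp L$, and each label derivative costs at most a factor $CL$. This proves items 1–3 apart from the time derivative. Passing to the limit gives the orbit relations in item 4, and the time derivative then follows from the flow equation.

Finally, $P_y(\xi_*)=\lambda\|\xi_*\|^2/2>0$. By (5),

$$\partial_\tau\langle y^c,F(\Psi)\rangle/n=2\nu e^{2\nu\tau}P_y(\xi_*)+O(e^{3\nu\tau}),$$

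which is positive at early phases. This proves Proposition 4 for $D=2$.

### A.3 The leading dynamics at greater depth

From here through A.5, $D\ge3$ and $p=D-2$. Fix $y$ and write $P=P_y$. Let $\mathcal M$ be the submanifold of the unit sphere on which the biases vanish and

$$W_\ell=D^{-1/2}e_\ell e_{\ell-1}^\top,\qquad e_0=\hat g,\quad e_D=1,$$

for arbitrary unit vectors $e_1,\dots,e_{D-1}$.

**Lemma 5 (Blow-up and alignment).** *Almost every solution of $\dot\zeta=\nabla P(\zeta)$ blows up in finite time. For every solution that does, $\operatorname{dist}(\zeta/\|\zeta\|,\mathcal M)\to0$. On the sphere, $\mathcal M$ consists of critical points of $\log P$, and the Hessian is negative definite normal to $\mathcal M$.*

*Proof.* Since $P$ is linear in each layer, $\frac d{dt}\|W_\ell\|_F^2=2P$ and $\dot P\ge P^2\sum_\ell\|W_\ell\|_F^{-2}$. Suppose $P>0$ at some time, which we take to be zero. Then $\gamma=P/\prod_\ell\|W_\ell\|_F$ is nondecreasing. The function $I=2\int_0^tP$ therefore satisfies $\dot I\ge2\gamma(0)\prod_\ell(\|W_\ell(0)\|_F^2+I)^{1/2}$. The remaining lifetime is at most

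$$\frac1{2\gamma(0)}\int_0^\infty\prod_{\ell=1}^D\big(\|W_\ell(0)\|_F^2+I\big)^{-1/2}dI<\infty.\tag{8}$$

If instead $P\le0$ for all time, the norm is nonincreasing. The initial points of this kind in a closed ball about zero form a compact, forward-invariant set $\mathcal S$. Multilinearity makes $P$ harmonic, so the injective time-one map $\varphi$ preserves volume. Thus $\varphi(\mathcal S)$ has full measure in $\mathcal S$, and $\int_{\mathcal S}(P\circ\varphi-P)=0$. The integrand is positive outside the null set $\{\nabla P=0\}$. Hence $\mathcal S$ is null.

The biases, $W_1(I-\hat g\hat g^\top)$, and $W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ are conserved. They therefore vanish at every limit point of $\zeta/\|\zeta\|$ at blow-up. Induction on $\ell$ gives the stated rank-one form with $e_D=\pm1$. The sign is positive because $P>0$ before blow-up.

For the Hessian, rescale a point of $\mathcal M$ and perturb it to

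$$W_\ell=(1+\alpha_\ell)e_\ell e_{\ell-1}^\top+e_\ell\beta_\ell^\top+\gamma_\ell e_{\ell-1}^\top+E_\ell.$$

Here $\beta_\ell\perp e_{\ell-1}$, $\gamma_\ell\perp e_\ell$, and $E_\ell$ is the remaining block. Tangency to the sphere means $\sum_\ell\alpha_\ell=0$. The expansion of $\log(P/\|w\|^D)$ has no linear term, and its quadratic term is

$$-\sum_\ell\alpha_\ell^2-\frac12\sum_{\ell<D}\|\beta_{\ell+1}-\gamma_\ell\|^2-\frac12\Big(\|\beta_1\|^2+\sum_\ell\|E_\ell\|_F^2+\sum_{\ell<D}\|b_\ell\|^2\Big).$$

Its kernel consists exactly of the variations of $e_1,\dots,e_{D-1}$. □

### A.4 Entrance with all label derivatives

**Lemma 6 (Degenerate entrance).** *Let $\mathcal X(w,y)=h\nabla P_y(w)+O(\|w\|^D)$ be smooth. Suppose $\xi_\epsilon\to\xi_*$ in $C^\infty(U)$ and $T(y_0)<\infty$. Solve $\dot w=\mathcal X(w,y)$ from $\epsilon\xi_\epsilon(y)$. For small $U$ and a small fixed $r_*>0$, the solution first reaches norm $r_*$ at a time $S_\epsilon(y)$. Write $w_\epsilon(\tau,y)$ for its value at time $S_\epsilon(y)+\tau$, where $-S_\epsilon(y)\le\tau\le0$. Then:*

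1. *$\epsilon^pS_\epsilon\to T$ in $C^\infty(U)$.*
2. *$\|w_\epsilon\|\asymp(1+|\tau|)^{-1/p}$, and each derivative of $w_\epsilon$ in $(\tau,y)$ is bounded by a polynomial in $|\tau|$, uniformly in $\epsilon$.*
3. *$w_\epsilon$ converges locally in $C^\infty$ to a family of orbits $w_0$ of $\mathcal X$ on which $P_y(w_0)\asymp\|w_0\|^D$.*

*Proof.* Rotate the rows of $W_1$, smoothly in $y$, so that $\hat g$ and $\mathcal M$ do not depend on $y$.

*Reaching the manifold.* In time $\epsilon^pt$, the variable $w/\epsilon$ solves the equation in (2) with a perturbation that is locally $O(\epsilon)$ in $C^\infty$. It therefore converges to the solution of (2), with all derivatives, on compact intervals before blow-up.

By Lemma 5, the direction of that solution at $y_0$ accumulates at some $\omega_*\in\mathcal M$. Choose a time at which the direction is very close to $\omega_*$, and let $r_0$ be the norm at that time. The norm is strictly increasing there. After shrinking $U$, the perturbed solution crosses radius $\epsilon r_0$ transversally. The crossing direction and the rescaled crossing time converge in $C^\infty(U)$.

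*The angular equation.* Write $w=e^u\omega$ with $\|\omega\|=1$. Put $u_0=\log(\epsilon r_0)$ and $u_*=\log r_*$. Near $\omega_*$,

$$\frac{d\omega}{du}=Y(\omega)+e^uY_1(e^u,\omega,y),\qquad\frac{dt}{du}=e^{-pu}\,k(e^u,\omega,y).\tag{9}$$

Here $Y$ is the spherical gradient of $D^{-1}\log P_y$, which does not depend on $y$. The functions $Y_1$ and $k$ are smooth up to $e^u=0$, and $k$ is bounded away from zero.

Choose analytic coordinates $\omega=(c,\eta)$, centered and isometric at $\omega_*$, in which $\mathcal M=\{\eta=0\}$. Then $Y(c,0)=0$. By Lemma 5, on a small coordinate box the symmetric part of $\partial_\eta Y^\eta$ is at most $-3\alpha I$ for some $\alpha>0$. Hence

$$\|\eta\|'\le-3\alpha\|\eta\|+Ce^u,\qquad\|c'\|\le C(\|\eta\|+e^u).$$

The total displacement is $O(\|\eta(u_0)\|+r_*)$. With the crossing direction close enough to $\omega_*$ and $r_*$ small, the solution stays in the box until $u_*$. Moreover,

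$$\|\eta\|+\|c'\|\le C\beta(u),\qquad\beta(u):=e^u+e^{-\alpha(u-u_0)},\qquad\int_{u_0}^{u_*}\beta\le C.\tag{10}$$

The same argument with $Y_1=0$ applies to (2) for every $y\in U$. It shows that $T(y)<\infty$ and that the direction in (2) has a limit $(c_*(y),0)$.

*Label derivatives.* We claim that $\partial_y^jc=O(1)$ and $\partial_y^j\eta=O(\beta)$ at fixed $u$, for every $j$. Proceed by induction, and denote the derivatives of order $j$ by $(c_j,\eta_j)$. Their initial values are bounded.

Every forcing term in their equation contains one of three factors: $e^u$, a lower-order derivative of $\eta$, or a pure $c$-derivative of $Y$. The last is $O(\|\eta\|)$ because $Y(c,0)=0$. All three are thus $O(\beta)$. For the same reason, the coefficient of $c_j$ is $O(\beta)$. For $r_*$ small, independently of $j$,

$$\|c_j\|'\le C\|\eta_j\|+C\beta(1+\|c_j\|),\qquad\|\eta_j\|'\le-2\alpha\|\eta_j\|+C\beta(1+\|c_j\|).\tag{11}$$

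For a large constant $C_*$, the quantity $E=\|c_j\|+C_*\|\eta_j\|$ satisfies $E'\le C\beta(1+E)$, so it is bounded. The second inequality in (11) then gives $\eta_j=O(\beta)$, proving the claim. By (9), all mixed derivatives of $\omega$ in $(u,y)$ are bounded as well.

*Convergence.* By Arzelà–Ascoli, the angular solutions have subsequential limits, locally in $C^\infty$ on $(-\infty,u_*]\times U$. For fixed $u$ and $b>0$, (10) gives

$$\|c(u)-c(u_0+b)\|\le C(e^u+e^{-\alpha b}).$$

Let $\epsilon\to0$ and then $b\to\infty$. Every subsequential limit solves (9) and satisfies $(c,\eta)=(c_*(y),0)+O(e^u)$.

The difference of two such solutions obeys (11) with no forcing and with $\beta=e^u$. Its size at $u$ is therefore at most $C$ times its size at any earlier $u_1$. Letting $u_1\to-\infty$ shows that the difference vanishes. The whole family thus converges.

*Restoring time.* The rescaled time spent after the crossing is

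$$r_0^{-p}\int_0^{u_*-u_0}e^{-pb}\,k\big(e^{u_0+b},\omega(u_0+b,y),y\big)\,db.\tag{12}$$

Each label derivative of the integrand is $O(e^{-pb})$. At fixed $b$, it converges uniformly on $U$ to its counterpart for (2). Dominated convergence proves item 1.

Next, $\tau(u,y)=-\int_u^{u_*}e^{-pu'}k\,du'$. Both $1+|\tau|$ and $\partial_u\tau$ are comparable to $e^{-pu}$, and every derivative of $\tau$ is $O(e^{-pu})$. Implicit differentiation gives items 2 and 3 after the crossing. Before the crossing, $\|w\|\asymp\epsilon$ and $|\tau|\asymp\epsilon^{-p}$. There $w/\epsilon$ is a uniformly smooth function of $(\epsilon^p(S_\epsilon+\tau),y)$, so item 2 follows from item 1. □

### A.5 From a vector field to the training run

**A modified vector field.** Use the coordinates $(w,\mu)$ from (5), and put $V=\nabla P_y-\nabla R-\mu\nabla m$. The flow and GD are, respectively,

$$\dot w=V,\quad\dot\mu=-\mu+\nabla m\cdot V;\qquad\quad w^+=w+hV,\quad\mu^+=(1-h)\mu+m(w^+)-m(w).$$

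A graph $\mu=M(w,y)$ is invariant when, respectively,

$$M=\nabla(m-M)\cdot V,\qquad\quad hM(w)=(m-M)(w^+)-(m-M)(w),$$

with $V$ evaluated on the graph. If $M$ has order at least $D$, so does each right side. Changing $M$ at order $j$ changes the right sides only at higher orders, because $V=O(\|w\|^2)$ and $\nabla m=O(\|w\|)$. There is thus a formal solution. Borel's lemma gives a smooth $M=O(\|w\|^D)$ whose invariance defect is flat.

For the flow, set $\mathcal X=V(w,M(w))$. For GD, choose $\mathcal X$ so that its time-one map has the same Taylor series as $w+hV(w,M(w))$. This can be done order by order. Indeed, adding a homogeneous term to a field of order at least two changes its time-one map by that term plus terms of higher order. Borel's lemma again gives a smooth field.

The time-one map of $\mathcal X$ is $w+\mathcal X+O(\|w\|^{2D-3})$, and $2D-3\ge D$. So in both cases $\mathcal X=h\nabla P_y+O(\|w\|^D)$. With $\iota(w)=(w,M(w,y))$,

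$$G\circ\iota-\iota\circ\exp\mathcal X\quad\text{is flat}.\tag{13}$$

For the flow, this follows from Gronwall's inequality and holds uniformly for all durations in $[0,1]$.

We also have $G(w,0)=(w,0)+O(\|w\|^{p+1})$ and $\partial_\mu G(0)=(0,\rho)$ with $|\rho|<1$. In the norm $\|w\|+|\mu|$, it follows that near the origin

$$\|\partial G(w,\mu)\|\le1+C(\|w\|^p+|\mu|).\tag{14}$$

**The initial transient.** Let $t_0=\lceil L^2\rceil$. The linearization of (6) has a bounded propagator with bounded label derivatives, since $\rho^t$ is summable. The equation for $\vartheta/\epsilon$ differs from this linearization by a term that is locally $O(\epsilon)$ in $C^\infty$. Hence $\vartheta/\epsilon-\Xi=O(\epsilon L^2)$ for $t\le t_0$, with all label derivatives. In particular, $w(t_0)=\epsilon\xi_\epsilon(y)$ with $\xi_\epsilon\to\xi_*$ in $C^\infty(U)$.

Let $d_t=\mu(t)-M(w(t),y)=-\rho^t\bar y+O(\epsilon)$. After a fixed number of steps, (13) gives

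$$|d_{t+1}|\le\tfrac12(1+|\rho|)\,|d_t|+C_N\epsilon^N\qquad\text{for every }N.$$

Thus $d_{t_0}$ is negligible. Its label derivatives are all bounded, so they are negligible by interpolation.

Apply Lemma 6 to $\mathcal X$ and $\xi_\epsilon$, and define

$$T_\epsilon=t_0+S_\epsilon,\qquad\hat\theta_\epsilon(\tau,y)=\iota(w_\epsilon(\tau,y)).$$

Then $T_\epsilon/\Lambda\to T$ in $C^\infty(U)$. By (13) and Lemma 6(2), the defect $G(\hat\theta_\epsilon(\tau-1))-\hat\theta_\epsilon(\tau)$ and all its derivatives are $O(|\tau|^{-N})$ for every $N$.

**Lemma 7 (An invariant tube).** *Let points $z_a$ be indexed by a finite or infinite range $a=a_0,a_0+1,\dots$. Suppose that $\|\partial G\|\le1+C_0/a$ within distance $1/a$ of $z_a$. Suppose also that $\|G(z_{a+1})-z_a\|\le C_1a^{-N-2}$ for some $N>C_0+1$. Let $\mathcal B_a$ be the ball of radius $a^{-N}$ about $z_a$. If $a_0$ is large in terms of $C_0,C_1,N$, then $G(\mathcal B_{a+1})\subset\mathcal B_a$, and $\|\partial G^j\|\le(1+j/a)^{C_0}$ on $\mathcal B_{a+j}$.*

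*Proof.* The image of $\mathcal B_{a+1}$ lies within distance

$$\Big(1+\frac{C_0}{a+1}\Big)(a+1)^{-N}+C_1a^{-N-2}=a^{-N}\Big(1-\frac{N-C_0}a+O(a^{-2})\Big)$$

of $z_a$. The derivative bound follows by multiplying the one-step bounds. □

By (14) and Lemma 6(2), Lemma 7 applies to $z_a=\hat\theta_\epsilon(-a,y)$ with uniform constants. On $\mathcal B_{a+j}$, every derivative of $G^j$ in state and labels is then bounded by a polynomial in $a+j$. To see this, use induction on the order. Each derivative solves the linearized recursion with a forcing polynomial in lower derivatives, and variation of constants involves $j$ polynomially bounded propagators.

**Construction of the profile.** For $\tau$ below a fixed negative number, define

$$\Psi_{\epsilon,j}(\tau,y)=G^j\big(\hat\theta_\epsilon(\tau-j,y)\big),\qquad\tau-j\ge-S_\epsilon(y).$$

The difference $\Psi_{\epsilon,j+1}-\Psi_{\epsilon,j}$ equals the defect at $\tau-j$ multiplied by an average of $\partial G^j$ over a segment in the tube. The rapid decay of the defect absorbs all polynomial factors. Summing over $j$, we find that for $j\ge i$ and every $N$,

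$$\Psi_{\epsilon,j}-\Psi_{\epsilon,i}=O(|\tau-i|^{-N})\quad\text{with all derivatives in }(\tau,y).$$

For fixed $i$, $\Psi_{\epsilon,i}$ converges as $\epsilon\to0$ by Lemma 6(3). Put $j_\epsilon=\lfloor\epsilon^{-1/2}\rfloor=o(\Lambda)$. It follows that, locally in $C^\infty$,

$$\Psi_\epsilon:=\Psi_{\epsilon,j_\epsilon}\longrightarrow\Psi,\qquad\Psi(\tau,y)=\lim_{i\to\infty}G^i\big(\iota(w_0(\tau-i,y))\big).$$

The same formulas define these functions on later compact phase windows. The limit satisfies $\Psi(\tau+1)=G(\Psi(\tau))$. As $\tau\to-\infty$, the difference $\Psi-\iota(w_0)$ and its derivatives decay faster than any power of $|\tau|$.

**Comparison with the true run.** Write $t=t_0+t'+j$, with $j$ an integer and $t'\in[0,1)$. Under GD, $t'=0$. By the transient estimate and (13), the state at time $t_0+t'$ differs negligibly from $\hat\theta_\epsilon(t'-S_\epsilon,y)$. This holds with all label derivatives and, for the flow, with derivatives in $t'$. The state therefore lies in the tube.

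Apply $G^j$ and put $\tau=t-T_\epsilon(y)$. The polynomial bounds show that $\theta_\epsilon(t;y)-\Psi_{\epsilon,j}(\tau,y)$ is negligible with the same derivatives. At bounded phase $j\ge j_\epsilon$, so $\Psi_{\epsilon,j}-\Psi_\epsilon$ is negligible too. Differentiating $\tau$ in the labels costs only powers of $\Lambda$. This proves items 1 and 2 of Proposition 4. Under the flow, $\Psi$ is a limit of orbits and hence an orbit.

The transient estimate and the tube also give item 3, together with

$$\|w(t)\|\le C(1+|T_\epsilon-t|)^{-1/p},\qquad0\le t\le T_\epsilon+O(1).\tag{15}$$

Finally, as $\tau\to-\infty$, (5) gives

$$\partial_\tau\langle y^c,F(\Psi)\rangle/n=h\|\nabla P_y(w_0)\|^2+O(\|w_0\|^{2D-1}).$$

By Euler's identity and Lemma 6(3), $\|\nabla P_y(w_0)\|\asymp\|w_0\|^{D-1}$. The derivative is therefore eventually positive. This completes the proof of Proposition 4. □

### A.6 From entrance to influence

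Put $\Gamma_\epsilon=F\circ\Psi_\epsilon$, $\Gamma=F\circ\Psi$, and $\Phi=\Gamma(\cdot,y_0)$. By Proposition 4(1),

$$t_\epsilon-T_\epsilon(y_0+z/\Lambda)\longrightarrow\tau+q^\top z\quad\text{locally in }C^2.$$

Together with Proposition 4(2), this proves Theorem 1(a). Differentiating $\Gamma_\epsilon(t_\epsilon-T_\epsilon(y),y)$ proves (b), with

$$v_\epsilon=\partial_\tau\Gamma_\epsilon(\tau_\epsilon,y_0),\qquad q_\epsilon=-\nabla T_\epsilon(y_0)/\Lambda,\qquad K(\tau)=\partial_y\Gamma(\tau,y_0).$$

Under the flow, $v_\epsilon$ differs negligibly from $\partial_tF_\epsilon(t_\epsilon;y_0)$.

To see that $q\ne0$, replace $y_0$ by $y_0+ay_0^c$. This fixes $\bar y$ and multiplies $g$ by $1+a$. At depth two, $\nu$ has positive derivative in $a$. At greater depth, $\xi_*$ is unchanged and $T$ is divided by $1+a$. In both cases $q^\top y_0^c>0$.

## B Zeros of the profile velocity

Proposition 4(4) gives $\Phi'\ne0$ at early phases. For the flow we argue as in BKD. The orbit $\Psi$ is nonconstant, so its loss has derivative $-\|\Psi'\|^2<0$ at every phase. The loss is a function of $\Phi$, and hence $\Phi'\ne0$ everywhere.

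For GD with analytic $\phi$, it suffices to show that $\Psi(\cdot,y_0)$ is analytic at early phases. The orbit relation then makes $\Phi$ analytic on $\mathbb R$, and $\Phi$ is nonconstant.

At depth two, the estimates for (7) hold for small complex $a$. Thus $\Theta$ is a uniform limit of holomorphic functions of $a$.

Let $D\ge3$. In the coordinates $(w,\mu)$, the map $G$ is holomorphic near zero, and (14) holds for complex arguments. Since $\mathcal X=O(\|w\|^{p+1})$ and $\Psi-\iota(w_0)$ decays rapidly,

$$\Psi^{(i)}(-a)=O(a^{-i-1/p})\qquad\text{as }a\to\infty.$$

Let $\pi_a(\zeta)$ be the Taylor polynomial of degree $N+1$ of $\zeta\mapsto\Psi(-a+\zeta)$, evaluated at complex $|\zeta|\le1$. For large $a$ it lies within $1/a$ of $\Psi(-a)$. The derivative hypothesis of Lemma 7 therefore holds for $z_a=\pi_a(\zeta)$, with $C_0$ independent of $N$. Fix $N>C_0+1$.

By the orbit relation, $G\circ\pi_{a+1}-\pi_a$ vanishes through order $N+1$ at zero. By the chain rule, its derivative of order $N+2$ is $O(a^{-N-2})$ on the disc. So the function itself is $O(a^{-N-2})$, and Lemma 7 applies.

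Consecutive terms of the sequence $G^j\circ\pi_{a+j}$ then differ by $O((a+j)^{C_0-N-2})$. The sequence converges uniformly to a holomorphic function. For real $\zeta$, Taylor's theorem puts $\Psi(-a-j+\zeta)$ within $O((a+j)^{-N-2})$ of $\pi_{a+j}(\zeta)$. The limit is therefore $\Psi(-a+\zeta)$. This proves Theorem 1(c). □

## C The noise scale without post-emergence stability

**The growth estimate.** Under the flow, loss descent gives $\|F_\epsilon(t;y)\|\le2\|y\|+C$, which implies (4).

Under GD with bounded $\phi$, the last hidden layer is bounded regardless of the other parameters. The readout $r=(W_D,b_D)$ therefore satisfies

$$\|r_{k+1}\|\le C(\|r_k\|+\|y\|),\qquad\|F_\epsilon(k;y)\|\le C\|r_k\|.$$

Let $y=y_0+\delta y$. If $y\in U$, Proposition 4(3) bounds the readout until $T_\epsilon(y)$. By Proposition 4(1), at most $C+C\Lambda\|\delta y\|$ further steps precede $t_\epsilon$. If $y\notin U$, then $\|\delta y\|$ is bounded below, so the entire run has at most $C\Lambda\|\delta y\|$ steps. Iterating the readout inequality proves (4) in both cases.

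Put $\mathcal H_\epsilon(z)=F_\epsilon(t_\epsilon;y_0+z/\Lambda)$. Then $\Delta_\epsilon=\mathcal H_\epsilon(\kappa Z)-\mathcal H_\epsilon(0)$ and $\sigma A_\epsilon Z=\kappa\,\partial\mathcal H_\epsilon(0)Z$. Using part (a) for $\|z\|\le1$ and (4) for $\|z\|>1$, we get

$$\|\mathcal H_\epsilon(z)-\mathcal H_\epsilon(0)-\partial\mathcal H_\epsilon(0)z\|\le C\|z\|^2e^{C\|z\|}\qquad\text{for all }z.\tag{16}$$

In every regime, $\kappa^{-1}\sigma A_\epsilon Z\to\mathcal Y:=\Phi'(\tau)\,q^\top Z$ in $L^2$.

**Subcritical noise.** Let $\kappa\to0$. Part (a), (16), and dominated convergence give

$$\kappa^{-2}(\Delta_\epsilon-\sigma A_\epsilon Z)\longrightarrow\tfrac12\Phi''(\tau)(q^\top Z)^2\quad\text{in }L^2.$$

Hence also $\kappa^{-1}\Delta_\epsilon\to\mathcal Y$ in $L^2$. Since $\mathbb E(q^\top Z)^4=3\|q\|^4$, equation (3) follows.

**Critical noise.** Let $\kappa\to c\in(0,\infty)$. Part (a) and (4) give the stated $L^2$ limit, and

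$$\mathcal E_\epsilon\longrightarrow\frac{\|\Phi(\tau+cq^\top Z)-\Phi(\tau)-c\,\mathcal Y\|_{L^2}}{\|\Phi(\tau+cq^\top Z)-\Phi(\tau)\|_{L^2}}.$$

The denominator is positive because $\Phi$ is nonconstant. If the numerator vanished, $\Phi$ would be affine on $\mathbb R$ with nonzero slope. This is impossible, since $\Phi$ has a finite limit at $-\infty$.

**Supercritical noise.** Let $\kappa\to\infty$. We use only the perturbations that delay emergence. Take a compact set $\mathcal K\subset\{z:q^\top z<0\}$ of positive measure. Uniformly for $Z\in\mathcal K$,

$$t_\epsilon-T_\epsilon(y_0+\sigma Z)=\tau_\epsilon+\kappa\{q^\top Z+o(1)\}\longrightarrow-\infty.$$

By Proposition 4(3), $\Delta_\epsilon$ is uniformly bounded on this event. Define

$$a=\|\mathcal Y\mathbf 1_{Z\in\mathcal K}\|_{L^2},\qquad b=\|\mathcal Y\mathbf 1_{Z\notin\mathcal K}\|_{L^2},\qquad x_\epsilon=\kappa^{-1}\|(\Delta_\epsilon-\sigma A_\epsilon Z)\mathbf 1_{Z\notin\mathcal K}\|_{L^2}.$$

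These are finite by (4). The triangle inequality gives

$$\mathcal E_\epsilon^2\ge\frac{(a-o(1))^2+x_\epsilon^2}{(b+o(1)+x_\epsilon)^2}.$$

By Cauchy–Schwarz, $(b+x)^2\le(1+b^2/a^2)(a^2+x^2)$ for every $x$. Hence $\liminf\mathcal E_\epsilon^2\ge a^2/(a^2+b^2)$. As $\mathcal K$ exhausts the half-space, this bound tends to $1/2$. Under the flow, $\Delta_\epsilon$ is bounded in $L^2$ while the linear forecast diverges, so $\mathcal E_\epsilon\to\infty$.

Every sequence of values of $\kappa$ has a subsequence in one of the three regimes. This proves the equivalence in (d) and completes the proof of Theorem 1. □

## D Dependence on the initialization

**Proof of Proposition 2.** Under GD, the linearized steps in (6) are

$$B_j=I+hH_{y_0}+h(1-h)^j\bar y_0\nabla^2m(0).$$

Each $\det B_j$ is a polynomial in $h$ that equals one at zero. Outside a countable set of steps, all the $B_j$ are therefore invertible. Finite-time propagators of the flow are always invertible.

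At depth two, $\xi_*=\Pi_ke^{-k\nu}\Xi(k;y_0)$, where $\Pi_k$ is the limiting normalized propagator started at time $k$. The linear part of (7) gives $\Pi_k\to\Pi\ne0$. Since $\xi\mapsto\Xi(k;y_0)$ is invertible, the linear map $\xi\mapsto\xi_*$ is nonzero. Its kernel is thus null.

At greater depth, the explicit formula in Section 3 shows that $\xi\mapsto\xi_*$ maps onto the $w$-space. Lemma 5 then applies.

If $\bar y_0=0$, then for every admissible $h$, $\xi_*$ equals $\Pi\xi$ at depth two and the $w$-part of $\xi$ at greater depth. Nondegeneracy then involves only the weights. □

**Proof of Corollary 3.** Let $\mathcal T(x,W_2,\dots,W_D)$ be the lifetime of gradient ascent on $W_D\cdots W_2x$, with all factors trained. Equation (2) involves $W_1$ only through $W_1\hat g$, so

$$T=\frac{\mathcal T(\xi_1\hat g,\xi_2,\dots,\xi_D)}{hs^{D-1}\|g\|}.$$

By the proof of Lemma 5, the set $\mathcal O=\{\mathcal T<\infty\}$ is open and has full measure.

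The function $\mathcal T$ is analytic on $\mathcal O$. Indeed, the transversal crossing in Lemma 6 depends analytically on the initial point. With $Y_1=0$, the inequalities preceding (10) remain valid for nearby complex initial points. The remaining lifetime, which is the limiting form of (12), is then a uniformly convergent integral of holomorphic functions.

We claim that $\nabla_x\mathcal T\ne0$ almost everywhere. Otherwise it vanishes on a whole component $\mathcal O_1$ of $\mathcal O$. Choose a point of $\mathcal O_1$ with $W_D\cdots W_2\ne0$, fix these matrices, and let $\mathcal T_0$ be the lifetime there.

The set of $x$ for which $(x,W_2,\dots,W_D)\in\mathcal O_1$ and $\mathcal T=\mathcal T_0$ is nonempty and open. It is also closed, because lifetimes are lower semicontinuous and $\mathcal T$ is continuous on $\mathcal O$. So $\mathcal T=\mathcal T_0$ for every $x$. But along $x=a(W_D\cdots W_2)^\top$, the ratio $\gamma(0)$ in (8) is constant, and the integral tends to zero as $a\to\infty$. This contradiction proves the claim.

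Differentiating the formula for $T$ gives

$$q=\frac T{n\|g\|}\,X\Big(\hat g-(I-\hat g\hat g^\top)\,\xi_1^\top\nabla_x\log\mathcal T\Big).$$

The Gaussian matrix $\xi_1(I-\hat g\hat g^\top)$ is independent of $(\xi_1\hat g,\xi_2,\dots,\xi_D)$. Conditioning on the latter gives the stated law with $\chi=\varsigma\|\nabla_x\log\mathcal T\|$, where $\varsigma^2$ is the entry variance of $\xi_1$.

If $\hat g,x_i,x_j$ are linearly independent, then $(q_i,q_j)$ is conditionally a nondegenerate Gaussian pair. Both orderings therefore have positive probability. □
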